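# Ensemble Learned Bloom Filters without Independence: A Sharp Space Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble learned Bloom filter (ELBF) tests membership with several learned oracles, each followed by its own backup filter. Given a pool of oracles and a space budget $T$, a configuration is $(\epsilon,\delta)$-optimal if it uses space at most $(1+\delta)T$ and its false positive rate (FPR) is at most $1+\epsilon$ times the optimum for $T$. Lin and Chen (2025) gave such a guarantee for mutually independent oracles and $\delta>0$. We remove the independence assumption.

Suppose that every oracle has a false negative and that the joint answers of the correlated oracles on non-keys follow an explicitly listed distribution. Let $r$ be $(\ln 2)^2$ times the largest size, in bits per false negative, of a correlated oracle. We give a deterministic polynomial-time algorithm that is $(\epsilon,\delta)$-optimal whenever $\delta-\ln(1+\delta)\ge r$. Independent pools have $r=0$ and need no extra space. For all fixed $r$ and $\delta$ violating the condition, approximating the optimal FPR within any constant factor is NP-hard. In that range we also determine the best FPR that can be guaranteed in polynomial time, up to a factor $1+\epsilon$ and assuming P $\ne$ NP.

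## 1. Introduction

A Bloom filter (Bloom, 1970) stores a set of keys in little space by tolerating occasional false positives. Learned Bloom filters (Kraska et al., 2018) save more space by consulting a classifier, called an oracle, and storing only the keys that it wrongly rejects.

Several designs refine this idea. Mitzenmacher (2018) placed a further filter before the oracle. Dai and Shrivastava (2020) and Vaidya et al. (2021) adapted the filtering to the oracle's score. Sato and Matsui (2025) traded model size against filter size by selecting a prefix of an ordered list of weak learners. Lin and Chen (2025) introduced ensemble learned Bloom filters (ELBF), which may select any subset of a pool of oracles. Their main theorem (Theorem 3.2 there) states that a Knapsack-based algorithm finds an $(\epsilon,\delta)$-optimal configuration, provided that $\delta>0$ and the oracles are mutually independent.

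Independence is essential to that reduction, because it gives each oracle a value that does not depend on the others. Yet oracles trained on overlapping features tend to err together. For such pools, Lin and Chen proposed a design with shared filters, ELBF++, and a greedy heuristic with no approximation guarantee. This leaves the following question.

> **Q**: If the oracles may be arbitrarily correlated, how much extra space does an efficient algorithm need to approach the optimal FPR? What can it guarantee with less?

We answer both parts in terms of a parameter $r$, which bounds the size of each correlated oracle relative to its number of false negatives. We assume that this number is positive and that the joint distribution of these oracles on non-keys is listed explicitly.

- If $\delta-\ln(1+\delta)\ge r$, an $(\epsilon,\delta)$-optimal configuration can be computed in time polynomial in the input length and $1/\epsilon$ (Theorem 3.2). For independent oracles this strengthens the guarantee of Lin and Chen to $\delta=0$.
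- For smaller $\delta$, the same algorithm attains FPR at most $(1+\epsilon)\Psi(\mathrm{OPT})$ for an explicit function $\Psi$.
- Unless P = NP, neither the threshold nor the function $\Psi$ below it can be improved, for any fixed $r>0$ (Theorem 4.1).

Our tools come from the theory of coverage problems. We use pipage rounding (Ageev & Sviridenko, 2004), partial enumeration (Khuller et al., 1999), and the convexity of coverage under exponential miss probabilities, exploited by Dughmi et al. (2011). Independent oracles are handled by standard profit scaling (Ibarra & Kim, 1975). The lower bound starts from the construction of Feige (1998), in the form proved by Ezra et al. (2024). Barman et al. (2021) obtained matching bounds of a similar kind for concave coverage under a cardinality constraint. In our problem, each set instead has a fixed cost and a continuously priced strength, and we approximate the uncovered mass multiplicatively.

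## 2. Technical Preliminaries

We use the space model of Lin and Chen. There are $n$ keys, and all sizes are real numbers measured in units of $n$ bits. Table 1 lists the main symbols.

*Table 1.* Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal O$, $n_0$, $T$ | pool of oracles, its cardinality, space budget |
| $\mathcal J$, $\mathcal C$ | independent and correlated parts of the pool |
| $L_i$, $F_{P,i}$, $F_{N,i}$ | size, false positive rate and false negative rate of oracle $i$ |
| $y_i$, $\nu_i$ | strength of backup filter $i$, space per unit of strength |
| $r_i$, $r$ | size ratio $L_i/\nu_i$, upper bound on it over $\mathcal C$ |

### 2.1. Canonical Bloom Filters

A filter with $m$ bits per stored key has FPR $\alpha^m$, where $\alpha\approx0.6185$. Put $\kappa=\ln(1/\alpha)=(\ln2)^2$. We say that a filter has *strength* $y$ if its FPR is $e^{-y}$. Distinct filters use independent hash functions.

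### 2.2. Learned Bloom Filters

Oracle $i$ has size $L_i\ge0$ and rejects a fraction $F_{N,i}>0$ of the keys. Its backup filter stores these keys and is probed whenever the oracle rejects a query. A backup filter of strength $y$ therefore takes space $\nu_iy$, where $\nu_i=F_{N,i}/\kappa$. The *size ratio* of the oracle is
$$r_i=L_i/\nu_i=\kappa L_i/F_{N,i}.$$
The *dumb oracle* has size zero and rejects everything, so its backup is a canonical Bloom filter.

## 3. Ensemble Learned Bloom Filters with Arbitrarily Correlated Oracles

### 3.1. Design

An ELBF accepts a query if every backup filter that is probed accepts it. A *configuration* is a vector $\mathbf y\ge0$ of strengths. Oracles with $y_i=0$ have no effect and are not stored. Let $\mathcal Z\subseteq\mathcal O$ be the set of oracles that reject a random non-key. The FPR and the space of $\mathbf y$ are
$$F(\mathbf y)=\mathbb E\prod_{i\in\mathcal Z}e^{-y_i},\qquad S(\mathbf y)=\sum_{i:\,y_i>0}(L_i+\nu_iy_i).\tag{1}$$

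The input splits the pool into two parts, either of which may be empty.

- The oracles in $\mathcal C$ are arbitrarily correlated. The law of $\mathcal Z\cap\mathcal C$ is given as a list of $N$ sets with their probabilities. We place the dumb oracle here.
- The answers of the oracles in $\mathcal J$, together with $\mathcal Z\cap\mathcal C$, are mutually independent. Each $i\in\mathcal J$ accepts a non-key with a given probability $F_{P,i}>0$.

Let $\mathbf y_{\mathcal J}$ and $\mathbf y_{\mathcal C}$ be the restrictions of $\mathbf y$ to the two parts, padded with zeros. Then
$$F(\mathbf y)=F(\mathbf y_{\mathcal J})F(\mathbf y_{\mathcal C}),\qquad F(\mathbf y_{\mathcal J})=\prod_{i\in\mathcal J}f_i(y_i),\tag{2}$$
where $f_i(y)=F_{P,i}+(1-F_{P,i})e^{-y}$. Let $r\ge0$ be an upper bound on $r_i$ over $i\in\mathcal C$. The size ratios in $\mathcal J$ are unrestricted.

### 3.2. Optimization

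*Problem* 1. Find a configuration attaining $\mathrm{OPT}(T)=\min\{F(\mathbf y):S(\mathbf y)\le T\}$.

**Definition 3.1** (Lin & Chen, 2025). A configuration $\mathbf y$ is $(\epsilon,\delta)$-optimal if $F(\mathbf y)\le(1+\epsilon)\mathrm{OPT}(T)$ and $S(\mathbf y)\le(1+\delta)T$.

The error $\epsilon$ is multiplicative, as in their proof.

**Relaxation.** Whatever the correlations, $\ln F$ is a log-sum-exp function and hence convex. The difficulty lies in the fixed costs $L_i$, which we replace by a higher price for strength. Let $\rho(r)$ be the unique $\rho\ge1$ with
$$\rho-1-\ln\rho=r,$$
and write $\rho=\rho(r)$ and $\rho_i=\rho(r_i)$. The reason for this choice is the inequality
$$s(1-e^{-y})\le s-1-\ln s+y\qquad(s\ge1,\ y\ge0),\tag{3}$$
which rearranges $e^{\ln s-y}\ge1+\ln s-y$. With $s=\rho_i$, it says that oracle $i$ and its filter cost at least $\rho_i\nu_i$ per unit of rejection probability $1-e^{-y}$. Equality holds at strength $\ln\rho_i$.

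We guess a small set $\mathcal G\subseteq\mathcal C$ of oracles whose sizes are paid in advance, and a reserve $\ell$. Put $\mathcal D=\{i\in\mathcal C\setminus\mathcal G:L_i\le\ell\}$. For a budget $B$, the convex program $\mathbf P(\mathcal G,\ell,B)$ is
$$\begin{aligned}
\min\quad&\ln F(\mathbf y)\\
\text{subject to}\quad&\ell+\sum_{i\in\mathcal G}(L_i+\nu_iy_i)+\sum_{i\in\mathcal D}\rho_i\nu_iy_i\le B,\\
&\mathbf y\ge0,\qquad y_i=0\ \text{ for } i\notin\mathcal G\cup\mathcal D.
\end{aligned}\tag{4}$$

**Rounding.** Call $i\in\mathcal D$ *thin* if $0<y_i<\ln\rho_i$. While two oracles $i,j$ are thin, the procedure ROUND considers the move
$$e^{-y_i}\mapsto e^{-y_i}+\frac{t}{\rho_i\nu_i},\qquad e^{-y_j}\mapsto e^{-y_j}-\frac{t}{\rho_j\nu_j}.\tag{5}$$
The values of $t$ that keep these numbers in $[1/\rho_i,1]$ and $[1/\rho_j,1]$, respectively, form an interval. ROUND moves to the endpoint with the smaller FPR.

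**Independent oracles.** Put $\tau=\ln(1+\epsilon)/(n_0+1)$ and $V=\lfloor\tau^{-1}\sum_{i\in\mathcal J}\ln(1/F_{P,i})\rfloor$. For an integer $v\ge0$, let $w_i(v)$ be the least space with which oracle $i$ achieves $f_i\le e^{-v\tau}$. Thus $w_i(0)=0$, and for $v\ge1$,
$$w_i(v)=L_i+\nu_i\ln\frac{1-F_{P,i}}{e^{-v\tau}-F_{P,i}}$$
if $e^{-v\tau}>F_{P,i}$, and $w_i(v)=\infty$ otherwise. Let $W(v)$ be the minimum of $\sum_{i\in\mathcal J}w_i(v_i)$ over nonnegative integers $v_i$ with sum $v$. Algorithm 1 combines the three steps.

---

**Algorithm 1** ELBF optimization under arbitrary correlation

**Input:** pool $\mathcal J\cup\mathcal C$, budget $T$, parameters $\epsilon,\delta$, enumeration depth $K$
**Output:** a configuration

1. Set $\beta\leftarrow\min\{1+\delta,\rho\}$.
2. Compute $W(0),\dots,W(V)$, with configurations attaining them, by dynamic programming.
3. For each $v\le V$, each $\mathcal G\subseteq\mathcal C$ with $|\mathcal G|\le K$, and each $\ell\in\{0\}\cup\{L_i:i\in\mathcal C\}$:
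   - solve $\mathbf P(\mathcal G,\ell,\beta T-W(v))$ to additive error $\tau$, skipping it if infeasible;
   - apply ROUND, add the configuration attaining $W(v)$, and record the result.
4. Return the recorded configuration with the smallest FPR.

---

To state the guarantee, put $\gamma=\beta/\rho\in(0,1]$ and $g(u)=(e^{-r}u)^\gamma$. Define $\Psi(1)=1$ and
$$\Psi(x)=\max_{0\le u\le x}\frac{x-u+(1-x)g(u)}{1-u}\qquad(0\le x<1).\tag{6}$$
The following theorem is proved in Appendix A.

**Theorem 3.2.** *Let $0<\epsilon\le1$ and $\delta\ge0$. On every input of the form described in Section 3.1, Algorithm 1 returns a configuration $\mathbf y$ with $S(\mathbf y)\le(1+\delta)T$. Moreover:*

*(a) With $K=0$, we have $F(\mathbf y)\le(1+\epsilon)\,\mathrm{OPT}(T)^\gamma$. In particular, $\mathbf y$ is $(\epsilon,\delta)$-optimal whenever*
$$\delta-\ln(1+\delta)\ge r.$$

*(b) With $K=24$, we have $F(\mathbf y)\le(1+\epsilon)\,\Psi(\mathrm{OPT}(T))$.*

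Since $x\le\Psi(x)\le x^\gamma$, part (b) refines part (a). As $r\to\infty$ with $x>0$ fixed, $\Psi(x)$ tends to $x+(1-x)e^{-(1+\delta)}$, the familiar bound for maximum coverage.

Since $r\ge(\ln\rho)^2/2$, the overflow $\delta=\rho-1$ needed for $(\epsilon,\delta)$-optimality is at most $r+\sqrt{2r}$. For oracles with a fixed number of bits and fixed false negative rates, it is $O(n^{-1/2})$.

For an independent pool, $\mathcal C$ contains only the dumb oracle. Then $r=0$ and the output is $(\epsilon,0)$-optimal. This remains achievable if other oracles have $F_{P,i}=0$. Some optimum uses at most one such oracle, because their strengths can be moved to the selected one with least $\nu_i$. We guess that oracle, deduct its size from $T$, and put it in $\mathcal C$ with size zero.

It remains to bound the running time. We count real operations, including $\exp$, $\ln$ and $\rho(\cdot)$, at unit cost, and comment on precision in Appendix A. The dynamic program takes $O(n_0(V+1)^2)$ operations, and $V$ is at most $O(n_0/\epsilon)$ times the input length. There are $O((V+1)n_0^{K+1})$ convex programs.

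Each program has a simplex as its domain, and the partial derivatives of $\ln F$ lie in $[-1,0]$. The objective therefore varies by at most $\beta T/\nu_{\min}$, where $\nu_{\min}=\min_i\nu_i$. The ellipsoid method (Bubeck, 2015, Section 2.2) needs $O\big(n_0^2\ln(2n_0+\beta T/(\epsilon\nu_{\min}))\big)$ iterations, each of cost $O(n_0(N+n_0))$. ROUND evaluates $F$ at most $2n_0$ times. The total is polynomial in the input length and $1/\epsilon$, with an exponent independent of $r$ and $\delta$. We have not optimized the constant 24, and part (b) is of theoretical interest only.

## 4. Optimality of the Guarantee

The next theorem, proved in Appendix B, matches Theorem 3.2(b) at every point below the threshold.

**Theorem 4.1.** *Fix $r>0$ and $\delta\ge0$ with $\delta-\ln(1+\delta)<r$. Fix $x\in(0,1)$ and $x'<\Psi(x)$. For pools with $\mathcal J=\emptyset$ that contain the dumb oracle and have all size ratios at most $r$, it is NP-hard to distinguish*
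$$\mathrm{OPT}(T)\le x\qquad\text{from}\qquad\mathrm{OPT}((1+\delta)T)>x'.$$

In this range $\gamma<1$, so $\Psi(x)/x\ge e^{-r\gamma}x^{\gamma-1}\to\infty$ as $x\to0$. Every constant approximation factor is thus excluded, which gives the following dichotomy.

**Corollary 4.2.** *Assume P $\ne$ NP and fix $r>0$, $\epsilon>0$ and $\delta\ge0$. A polynomial-time algorithm that is $(\epsilon,\delta)$-optimal on all inputs of Section 3.1 with ratio bound $r$ exists if and only if $\delta-\ln(1+\delta)\ge r$.*

These are worst-case statements. The hard pools consist of many small oracles with small false negative rates.

## 5. Extensions and Variants

Sandwiched ELBFs are already covered, since a pre-filter amounts to additional strength for the dumb oracle. Two further variants are treated in Appendix C. The first replaces the explicit distribution by a validation sample.

**Proposition 5.1.** *Let $\eta,\zeta,F_0\in(0,1/2)$ with $F_0\le\mathrm{OPT}(T)$, and let $r$ bound all size ratios of a fixed pool. Run Algorithm 1 with $\mathcal J=\emptyset$ on the empirical distribution of independently sampled non-keys. A sample of size*
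$$O\!\left(\frac{n_0\ln(1/F_0)+\ln(1/\zeta)}{\eta^2F_0}\right)$$
*suffices for the bounds of Theorem 3.2 to hold for the true FPR with probability at least $1-\zeta$, up to an additional factor $(1+3\eta)/(1-\eta)$.*

The second concerns ELBF++. There the selected oracles are partitioned into groups. Each group has one filter, which stores the keys rejected by some member and is probed when some member rejects the query.

**Proposition 5.2.** *Consider pools that contain the dumb oracle.*

*(a) Suppose that the oracles err independently on a uniformly random key, with any correlation on non-keys. Then every ELBF++ of space $T$ is matched in FPR by an ELBF of space at most $\frac e{e-1}T$. Hence Algorithm 1 comes within a factor $1+\epsilon$ of the ELBF++ optimum using space at most $\frac e{e-1}\rho T$.*

*(b) Without this assumption, for all fixed $r>0$ and $\delta\ge0$, it is NP-hard to find an ELBF++ of space at most $(1+\delta)T$ whose FPR is within any fixed factor of the ELBF++ optimum for $T$.*

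## 6. Conclusion

Near-optimal ELBF design does not require independent oracles. For explicitly given correlations and size ratios at most $r$, a polynomial-time algorithm can approach the optimal FPR with a factor $\rho(r)$ in space, and no smaller factor suffices unless P = NP. With less space, the best guarantee is $\Psi$. We have not evaluated the algorithm experimentally. The exact threshold for shared filters with independent false negatives remains open.

## A. Proof of Theorem 3.2

We first analyze the rounding, then establish properties of $\Psi$, and finally show that one of the programs (4) has a good feasible point.

**Lemma A.1.** *Given a feasible point of $\mathbf P(\mathcal G,\ell,B)$, ROUND stops after at most $n_0$ moves. Its output has no larger FPR and has space at most $B$.*

*Proof.* For $i\in\mathcal D$ define
$$\bar c_i(y)=\begin{cases}\rho_i\nu_i(1-e^{-y}),&0\le y\le\ln\rho_i,\\ L_i+\nu_iy,&y\ge\ln\rho_i.\end{cases}$$
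The two expressions agree at $\ln\rho_i$ by the definition of $\rho_i$. We have $\bar c_i(0)=0$, and the slope of $\bar c_i$ lies between $\nu_i$ and $\rho_i\nu_i$. Hence $\nu_iy\le\bar c_i(y)\le\rho_i\nu_iy$. The space taken by oracle $i$ and its filter equals $\bar c_i(y_i)$ if $i$ is not thin, and is at most $\ell+\bar c_i(y_i)$ if it is.

The move (5) preserves $\bar c_i(y_i)+\bar c_j(y_j)$. By (1), $F$ is multilinear in the numbers $e^{-y_k}$ with nonnegative coefficients. Along (5) it is therefore a quadratic in $t$ whose $t^2$ coefficient is nonpositive, so its minimum is attained at an endpoint. At either endpoint, $i$ or $j$ is no longer thin.

In the end at most one oracle is thin. The reserve $\ell$ pays for it, so the space is at most the left side of the budget constraint in (4) at the starting point. $\square$

Put $\phi(y)=-\ln\Psi(e^{-y})$ and $\sigma=(\rho-1)/(3\rho)$.

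**Lemma A.2.** *For all $x,x'\in[0,1]$ and $y\ge0$:*

1. *$\Psi$ is concave and nondecreasing, and $x\le\Psi(x)\le x^\gamma$. In particular, $0\le\phi(y)\le y$.*
2. *$\Psi(x)\Psi(x')\le\Psi(xx')$.*
3. *$s\,\phi(y)\le\beta(s-1-\ln s+y)$ for every $s\in[1,\rho]$.*
4. *$\phi(y)\le(\beta-\sigma)y$.*

*Proof.* Let $\tilde g=g$ on $[0,1)$ and $\tilde g(1)=1$. We claim that
$$\Psi(x)=\max\{\mathbb E\,\tilde g(U):U\text{ a random variable in }[0,1],\ \mathbb EU=x\}.\tag{7}$$
This is clear for $x=1$. For $x<1$, put $p=\Pr[U=1]$ and $u=\mathbb E[U\mid U<1]\le x$, so that $p=(x-u)/(1-u)$. Since $g$ is concave, $\mathbb E\tilde g(U)\le p+(1-p)g(u)$, with equality if $U\in\{u,1\}$. The right side is the expression in (6), which proves (7). In particular, $\Psi\ge g$.

(1) Concavity follows from (7) by mixing distributions. Taking $u=0$ in (6) gives $\Psi(x)\ge x$. Jensen's inequality and $\tilde g(u)\le u^\gamma$ give $\Psi(x)\le x^\gamma$. Finally, a concave function with its maximum at the right endpoint is nondecreasing.

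(2) We have $\tilde g(uu')\ge\tilde g(u)\tilde g(u')$: this is an equality if either argument is 1, and otherwise follows from $e^{-r\gamma}\le1$. Apply (7) to the product of independent maximizers for $x$ and $x'$.

(3) Let $a(s)=(s-1-\ln s+y)/s$, so that $a'(s)=(\ln s-y)/s^2$. If $y\ge\ln\rho$, then $a$ is nonincreasing on $[1,\rho]$, and $\Psi\ge g$ gives
$$\phi(y)\le\gamma(r+y)=\beta a(\rho)\le\beta a(s).$$
Suppose instead that $y<\ln\rho$. The convex function $u\mapsto e^{-\beta(1-u)}$ equals $g(1/\rho)$ at $u=1/\rho$ and equals 1 at $u=1$. It therefore lies below the concave function $\Psi$ on $[1/\rho,1]$. Hence $\phi(y)\le\beta(1-e^{-y})\le\beta a(s)$, by (3).

(4) If $\rho=1$, this follows from part 1. Otherwise put $z=1-1/\rho=3\sigma\in(0,1)$. As $\beta\ge1$,
$$1-\Psi(1-z)\le1-e^{-\beta z}\le\beta(1-e^{-z})\le\beta(z-z^2/3)\le(\beta-\sigma)z.$$
By concavity, $\Psi(u)\ge1-(\beta-\sigma)(1-u)$ on $[1-z,1]$. For all large integers $k$, part 2 then gives
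$$\Psi(e^{-y})\ge\Psi(e^{-y/k})^k\ge\big(1-(\beta-\sigma)y/k\big)^k.$$
Let $k\to\infty$. $\square$

**Lemma A.3.** *Let $\mathbf y^*$ be supported on $\mathcal C$, and let $B\ge\beta S(\mathbf y^*)$. Among the programs $\mathbf P(\mathcal G,\ell,B)$ with $\ell\in\{0\}\cup\{L_i:i\in\mathcal C\}$,*

*(a) one with $\mathcal G=\emptyset$ has a feasible point of FPR at most $F(\mathbf y^*)^\gamma$;*

*(b) one with $|\mathcal G|\le24$ has a feasible point of FPR at most $\Psi(F(\mathbf y^*))$.*

*Proof.* The case $\mathbf y^*=0$ is trivial. Number the support as $1,\dots,q$ with $L_1\ge\dots\ge L_q$. Write $b_i=\nu_iy_i^*$ and $c_i=L_i+b_i$, so that $S(\mathbf y^*)=\sum_ic_i$. We call the contribution of an oracle to the budget constraint in (4) its *charge*.

(a) Take $\ell=L_1$ and the point $\gamma\mathbf y^*$. The reserve and the charges total at most $L_1+\beta\sum_ib_i\le B$. Jensen's inequality gives $F(\gamma\mathbf y^*)\le F(\mathbf y^*)^\gamma$.

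(b) Put $y_i=\phi(y_i^*)$. By parts 2 and 1 of Lemma A.2,
$$F(\mathbf y)=\mathbb E\prod_{i\in\mathcal Z}\Psi(e^{-y_i^*})\le\mathbb E\,\Psi\Big(\prod_{i\in\mathcal Z}e^{-y_i^*}\Big)\le\Psi(F(\mathbf y^*)).\tag{8}$$
If $i\le q$ is placed in $\mathcal D$, parts 3 and 1 bound its charge by
$$\rho_i\nu_iy_i\le\min\{\beta c_i,\ \rho b_i\}.\tag{9}$$
If it is placed in $\mathcal G$, write its charge as $L_i+\nu_iy_i=\beta c_i-d_i$. Part 4 and $\beta\ge1$ give
$$d_i\ge(\beta-1)L_i+\sigma b_i\ge0,\qquad d_i\ge\nu_i(y_i^*-y_i).\tag{10}$$
Every charge is thus at most $\beta c_i$, and it remains to pay for the reserve.

If $q\le24$, take $\mathcal G=\{1,\dots,q\}$ and $\ell=0$. If $q>24$ and $\sum_{i\le24}d_i\ge L_{24}$, take $\mathcal G=\{1,\dots,24\}$ and $\ell=L_{24}$. In both cases $\mathbf y$ is feasible. We may therefore assume that $q>24$ and $\sum_{i\le24}d_i<L_{24}$. By (10), this implies
$$\beta<\frac{25}{24},\qquad\sigma\sum_{i\le24}b_i<L_{24},\qquad y_i^*<y_i+r\quad(i\le24).\tag{11}$$

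*Case 1: $\rho\le4$.* By (11), $(\rho-1)\sum_{i\le24}b_i<3\rho L_{24}\le12L_{24}$. So one of the twelve pairs $(j,j+1)$ with $j=1,3,\dots,23$ satisfies $(\rho-1)(b_j+b_{j+1})\le L_{24}\le L_{j+1}$. Take $\mathcal G=\{1,\dots,j-1\}$ and $\ell=L_j$. By (9), the reserve and the charges of this pair total at most
$$L_j+\rho(b_j+b_{j+1})\le c_j+c_{j+1}.$$
Hence $\mathbf y$ is feasible.

*Case 2: $\rho>4$.* Here we pay for the reserve by discarding one oracle. Let $i\le24$. Since $\sigma>1/4$, we have $\beta-\sigma<4/5$, so $y_i^*\ge\frac54y_i$ by part 4. Part 3 with $s=\rho$, together with (11), gives $\rho y_i<\beta(2r+y_i)$. As $r<\rho-2<\rho-\beta$, it follows that $y_i<2\beta<25/12$, and thus $e^{-y_i}>0.12$.

The function $a\mapsto\frac1{24}+\frac{23}{24}a^{5/4}-a$ is convex and vanishes at 1. It is negative at $0.12$, because $0.12^{1/4}<0.6$. It is therefore nonpositive on $[0.12,1]$. Taking $a=e^{-y_i}$, we obtain
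$$\tfrac1{24}+\tfrac{23}{24}e^{-y_i^*}\le e^{-y_i}\qquad(i\le24).\tag{12}$$

For $j\le24$, let $\mathbf y^{(j)}$ give strength 0 to oracle $j$, strength $y_i^*$ to every other $i\le24$, and strength $y_i$ to the remaining oracles. This point is feasible for $\mathcal G=\{1,\dots,24\}\setminus\{j\}$ and $\ell=L_j$, since the reserve is at most $c_j$. For every $\mathcal A\subseteq\{1,\dots,24\}$,
$$\begin{aligned}
\frac1{24}\sum_{j=1}^{24}\prod_{i\in\mathcal A\setminus\{j\}}e^{-y_i^*}
&=\Big(1+\sum_{j\in\mathcal A}\frac{e^{y_j^*}-1}{24}\Big)\prod_{i\in\mathcal A}e^{-y_i^*}\\
&\le\prod_{i\in\mathcal A}\Big(\tfrac1{24}+\tfrac{23}{24}e^{-y_i^*}\Big)\le\prod_{i\in\mathcal A}e^{-y_i}.
\end{aligned}$$
The first inequality uses $1+\sum t_j\le\prod(1+t_j)$ for $t_j\ge0$, and the second uses (12). Apply this with $\mathcal A=\mathcal Z\cap\{1,\dots,24\}$, multiply by $\prod_{i\in\mathcal Z\setminus\mathcal A}e^{-y_i}$, and take expectations. The average of $F(\mathbf y^{(j)})$ over $j$ is at most $F(\mathbf y)$. By (8), some $\mathbf y^{(j)}$ is as required. $\square$

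*Proof of Theorem 3.2.* By Lemma A.1, every recorded configuration has space at most $\beta T\le(1+\delta)T$.

Let $\mathbf y^*$ attain $\mathrm{OPT}(T)$. For $i\in\mathcal J$ put $v_i=\lfloor\tau^{-1}\ln(1/f_i(y_i^*))\rfloor$, and let $v=\sum_iv_i\le V$. Then
$$W(v)\le S(\mathbf y^*_{\mathcal J}),\qquad e^{-v\tau}\le e^{n_0\tau}F(\mathbf y^*_{\mathcal J}).$$
In particular, $\beta T-W(v)\ge\beta S(\mathbf y^*_{\mathcal C})$, so Lemma A.3 applies to $\mathbf y^*_{\mathcal C}$.

Let $h(x)=x^\gamma$ in part (a) and $h=\Psi$ in part (b). In both cases $x\,h(x')\le h(x)h(x')\le h(xx')$. By (2) and Lemmas A.1 and A.3, some recorded configuration has FPR at most
$$e^{-v\tau}\,e^\tau\,h(F(\mathbf y^*_{\mathcal C}))\le e^{(n_0+1)\tau}F(\mathbf y^*_{\mathcal J})\,h(F(\mathbf y^*_{\mathcal C}))\le(1+\epsilon)\,h(\mathrm{OPT}(T)).$$
Finally, $\delta-\ln(1+\delta)\ge r$ is equivalent to $1+\delta\ge\rho$, that is, to $\gamma=1$. $\square$

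*Remark on precision.* On rational inputs, all quantities can be computed approximately, with costs rounded down so that no feasible point is lost. The errors in $S$ and $\ln F$ can be kept below any $\omega>0$ at a cost polynomial in $\ln(1/\omega)$. Choose $\omega$ below the reciprocal of a common denominator of the $L_i$ and $(1+\delta)T$. The selected oracles then fit within the budget, so any excess can be cut from the backup filters. This raises $\ln F$ by at most $\omega/\nu_{\min}$. For small $\omega$, running the algorithm with $\epsilon/2$ absorbs these errors.

## B. Proof of Theorem 4.1

We use the following extension of Feige's theorem.

**Lemma B.1** (Ezra et al., 2024, Proposition 3.2). *Fix $M>1$ and $0<\xi<1/e$. Given an integer $k$ and a family of subsets of a finite set $\mathcal U$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ of the sets cover $\mathcal U$.*
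- *No: for every $m\le Mk$, any $m$ of the sets leave at least a fraction $e^{-m/k}-\xi$ of $\mathcal U$ uncovered.*

*Proof of Theorem 4.1.* Here $\beta=1+\delta$. By (6) and continuity, there are $p\in[0,1)$ and $t>0$ with
$$p+(1-p)e^{-t}\le x,\qquad p+(1-p)e^{-\beta(r+t)/\rho(r)}>x'.$$
Both inequalities survive a slight decrease of $r$ or $p$ and a slight increase of $t$. We may thus assume that $p$, $r/\kappa$ and $t/\kappa$ are rational. Put $\mu=\beta(r+t)/\rho(r)$, and choose $\xi\in(0,1/e)$ with
$$e^{-\xi}\big(p+(1-p)e^{-\mu}-\xi\big)>x'.\tag{13}$$

Take an instance of Lemma B.1 with $M=\lceil\beta(r+t)/r\rceil$. The pool consists of the dumb oracle and one *set oracle* for each set in the family. With probability $p$, a non-key is accepted by all set oracles. Otherwise it is a uniform element of $\mathcal U$, and it is rejected by exactly those set oracles whose sets contain it.

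Fix an integer $Q\ge\beta(r+t)/\xi$. Each set oracle has false negative rate $1/(kQ)$, hence price $\nu=1/(\kappa kQ)$, and has size $L=r\nu$. The budget is $T=k\nu(r+t)$. All input numbers are rational, all size ratios are at most $r$, and the construction takes polynomial time.

In the Yes case, give strength $t$ to the $k$ covering sets. The space is $T$, and the FPR is at most $p+(1-p)e^{-t}\le x$.

In the No case, let $S(\mathbf y)\le\beta T$, and let $\mathcal A$ consist of the set oracles with positive strength. Then
$$\sum_{i\in\mathcal A}(r+y_i)\le\beta k(r+t),$$
so $|\mathcal A|\le Mk$. Form $\mathcal R\subseteq\mathcal A$ by including each $i$ independently with probability $1-e^{-y_i}$. By (3) with $s=\rho(r)$, we have $\mathbb E|\mathcal R|\le\mu k$.

An element of $\mathcal U$ passes the filters of the set oracles with exactly the probability that $\mathcal R$ leaves it uncovered. By the No condition and Jensen's inequality, the average of this probability over $\mathcal U$ is at least
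$$\mathbb E\,e^{-|\mathcal R|/k}-\xi\ge e^{-\mu}-\xi.$$
The filter of the dumb oracle has strength at most $\kappa\beta T\le\xi$. Hence $F(\mathbf y)$ is at least the left side of (13), which exceeds $x'$. $\square$

## C. Details of Extensions and Variants

### C.1. Proof of Proposition 5.1

We use the following result of Li et al. (2001); see also Har-Peled and Sharir (2011, Theorem 2.11). For a class of events of VC dimension $d$, a sample of size $O\big((d\ln(1/F_0)+\ln(1/\zeta))/(\eta^2F_0)\big)$ ensures, with probability at least $1-\zeta$, that every event of probability $P$ has empirical frequency within $\eta\max\{P,F_0\}$ of $P$.

The events $\{\sum_{i\in\mathcal Z}y_i\le t\}$ are halfspaces in the indicator vector of $\mathcal Z$, so $d\le n_0+1$. Moreover,
$$F(\mathbf y)=\int_0^\infty e^{-t}\,\Pr\Big[\sum_{i\in\mathcal Z}y_i\le t\Big]\,dt.$$
The empirical FPR $\hat F$ therefore satisfies $|\hat F(\mathbf y)-F(\mathbf y)|\le\eta(F(\mathbf y)+F_0)$ for all $\mathbf y$ simultaneously. In particular, the empirical optimum is at most $(1+2\eta)\mathrm{OPT}(T)$.

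Let $h$ be as in the proof of Theorem 3.2. It is nonnegative, nondecreasing and concave, so increasing its argument by a factor $1+2\eta$ increases its value by at most that factor. The output $\mathbf y$ thus satisfies
$$(1-\eta)F(\mathbf y)\le\hat F(\mathbf y)+\eta F_0\le(1+\epsilon)(1+2\eta)\,h(\mathrm{OPT}(T))+\eta F_0.$$
The claim follows from $F_0\le\mathrm{OPT}(T)\le h(\mathrm{OPT}(T))$. $\square$

### C.2. Proof of Proposition 5.2

(a) Consider a group $\mathcal B$ whose filter has strength $y$, and put $s=\sum_{i\in\mathcal B}F_{N,i}$. The fraction of keys stored in this filter is
$$1-\prod_{i\in\mathcal B}(1-F_{N,i})\ge1-e^{-s}\ge(1-1/e)\min\{1,s\}.$$
If $s\le1$, replace the filter by a separate filter of strength $y$ for each member. Otherwise, replace it by adding $y$ to the strength of the dumb oracle. The replacement takes space $\min\{1,s\}\,y/\kappa$, which is at most $e/(e-1)$ times the original. Every query that probed the shared filter now meets strength at least $y$ in its place. Doing this for all groups proves the first claim. For the second, apply Theorem 3.2(a) with budget $eT/(e-1)$ and $\delta=\rho-1$.

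(b) Let $C\ge1$ be the approximation factor, and put $\beta=1+\delta$. Decrease $r$ so that $r/\kappa$ is rational, and choose $t$ with $Ce^{-t}<e^{-2\beta-1}/2$. Apply Lemma B.1 with $M=2\beta$ and $\xi=e^{-2\beta}/2$. Instances with bounded $k$ can be decided by enumeration, so assume $k\ge t/r$.

Use the pool of Appendix B with $p=0$ and an integer $Q\ge2\beta r$. Let all set oracles reject the same keys, and set $T=2kL$.

In the Yes case, put the $k$ covering oracles in one group with a filter of strength $t$. The space is $kL+\nu t\le T$, and the FPR is $e^{-t}$.

In the No case, a configuration of space at most $\beta T$ contains at most $2\beta k$ set oracles. At least a fraction $e^{-2\beta}/2$ of the non-keys is accepted by all of them. These queries can probe only the filter of the group containing the dumb oracle. That filter stores every key, so its strength is at most $\kappa\beta T\le1$. The FPR is therefore at least $e^{-2\beta-1}/2>Ce^{-t}$, and a $C$-approximation would distinguish the two cases. $\square$
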